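# Sharp sparsity exponents for cost-to-go functions in buffered wireless networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse approximation has been proposed for learning the cost-to-go functions of wireless networks, on the premise that regular and local protocols make these functions sparse. We determine how sparse they are. The networks considered have a fixed number $D$ of buffers of size $Q$, bounded and sufficiently random increments, and piecewise polynomial costs. The protocol has at most polylogarithmically many internal states and observes the buffers through a fixed number of linear comparisons, as threshold and MaxWeight rules do. We construct a local Fourier dictionary in which $Q^{(D-1)/2}\,\mathrm{polylog}(Q/\varepsilon)$ terms give relative uniform error $\varepsilon$, for every discount factor. For threshold protocols the dictionary can be an orthogonal basis. For $D\ge2$, no orthogonal basis attains a smaller worst-case exponent. Fixed linear spaces need exponent $D/2$, which is also attained, and compactly supported wavelet bases need at least $D/2$. We deduce a learning guarantee for a single trajectory without mixing assumptions. For known threshold networks with polynomially bounded horizon, we also obtain a solver whose operation count is sublinear in the number of states when $2\le D\le6$.

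## Introduction

The finite state machine (FSM) describing a wireless network records the content of every buffer, together with protocol counters and channel variables. With $D$ buffers of size $Q$ it has more than $Q^D$ states. Evaluating a protocol requires its cost-to-go function on this state space, and tabulating that function is rarely practical.

Levorato, Mitra and Goldsmith [1] proposed to learn a short expansion instead. They argued that the graph of the FSM is local and regular, so that the cost-to-go should be sparse in a basis built without knowing the transition probabilities. Using diffusion wavelets [2,3], they found about 15 functions sufficient in an example with 1681 states. Their analysis bounds the number of observations in terms of the sparsity, but does not bound the sparsity. They also left open the design of an orthonormal basis suited to these FSMs.

This article finds the worst-case growth exponent of the sparsity, and a basis that attains it. The protocol may be non-reversible, overloaded or critically loaded, and its transition probabilities may jump across switching surfaces, as under MaxWeight scheduling [4]. The table summarizes the results for threshold protocols with random arrivals, piecewise polynomial costs and polylogarithmically many internal states. Here $D\ge2$ is fixed, the relative uniform error is a small constant, and factors $Q^{o(1)}$ are omitted.

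| Representation | Terms needed in the worst case |
|---|---|
| Best fixed linear space | $Q^{D/2}$ |
| Best terms of a compactly supported wavelet basis | at least $Q^{D/2}$ |
| Best terms of the local cosine basis constructed here | $Q^{(D-1)/2}$ |
| Best terms of any fixed orthogonal basis | at least $Q^{(D-1)/2}$ |

Selecting a sparse support therefore gains a factor of about $\sqrt Q$ over every fixed set of features, but such wavelets do not realize this gain. With two buffers and $N$ states, about $N^{1/4}$ local cosines suffice.

The contributions are: 1) a sparsity bound that is uniform in the discount factor and polylogarithmic in the accuracy; 2) matching lower bounds, including versions in the steady-state norm used in [1]; 3) a bound on the trajectory length needed by an online $\ell_1$ method; 4) a deterministic solver for threshold networks.

The closest earlier upper bound known to us is due to Zhang and Gurvich [5]. They reduce $N$ states to roughly $\sqrt N$ aggregate states by moment matching. Their method also treats optimal control, which ours does not. Its guarantee requires smooth local moments and a scaling relation between drift and horizon. We need neither condition, and our sparse expansions go below $\sqrt N$. Fluid and diffusion limits have also been used to choose features [6].

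Several ingredients come from elsewhere. Chaumont-Frelet, Dolean and Ingremeau [7] approximate Helmholtz solutions by wave packets near the zero set of the symbol, and compute them by least squares. We use the same principle, with an estimate that is uniform over all symbols of a given degree. Extracting fair coins from lattice increments is a classical device [8]. Gamarnik [9] encoded computations in queue lengths, as we do in the lower bound. As for computation, solvers for directed Laplacians [10] and for two-dimensional block Toeplitz systems [11] are nearly linear in $N$. Ours can be sublinear because it returns an expansion rather than a table.

Section ‘System model and problem formulation’ defines the networks. Section ‘Sparse approximation of cost functions’ constructs the dictionary and states the main theorem, and Section ‘Structure of the graph’ gives the two properties behind it. Section ‘Performance bounds’ contains the lower bounds and the algorithms. Proofs are in Appendices 1 to 3.

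## System model and problem formulation

A state is a pair $s=(q,\varphi)$. The vector $q\in\{0,\dots,Q\}^D$, with $Q\ge2$, lists the buffer contents. The *phase* $\varphi$ lies in a set $\Phi$ of size $F$ and collects all other variables, such as retransmission counters and channel states. There are $N=F(Q+1)^D$ states.

The protocol observes $q$ through *tests*

$$\ell_j(q)=a_j\cdot q-\theta_j,\qquad a_j\in\mathbb Z^D\setminus\{0\},\quad\theta_j\in\mathbb Z,\quad j=1,\dots,J.$$

The tests include $q_i$ and $q_i-Q$ for every $i$. The normals $a_j$ are fixed, while the offsets may depend on $Q$. Tests with constant sign on the cube are discarded. A *region* is a maximal set of vectors $q$ on which every test has a fixed sign in $\{-,0,+\}$. If all normals are coordinate vectors, we speak of a *threshold network*.

For every ordered, linearly independent family of normals $a_{j_1},\dots,a_{j_D}$, fix a basis $w_1,\dots,w_D$ of the lattice $\mathbb Z^D$ with

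$$a_{j_{i'}}\cdot w_i=0\qquad\text{for }i'<i.\tag{1}$$

The Hermite normal form provides such a basis. For threshold networks we take coordinate vectors. Let $\mathcal W$ be the finite set of all the vectors chosen.

**Definition 1.** A network is *regular*, with parameters $b\ge1$ and $p\in(0,1]$, if the following hold.

- **Local moves.** From $(q,\varphi)$, a pair $(u,\varphi')\in\{-b,\dots,b\}^D\times\Phi$ is drawn from a law $R$ depending only on $\varphi$ and the region of $q$. The next state is $([q+u],\varphi')$, where $[\cdot]$ clips each coordinate to $[0,Q]$.
- **Randomness.** Every such law satisfies, for all $w\in\mathcal W$,
$$\sum_{u,\varphi'}\min\{R(u,\varphi'),R(u+w,\varphi')\}\ge p.\tag{2}$$
- **Costs.** On each region, $c(\cdot,\varphi)$ is a polynomial of degree at most $b$.

Suppose that arrivals are independent of the service and of the next phase. In a threshold network, independent Bernoulli arrivals with rates in $[p,1-p]$ then give (2). For general tests, it suffices that every arrival vector in a large enough fixed cube has probability at least $p$.ᵃ Priority rules, random access with retransmissions, and MaxWeight over a fixed finite set of integer rate vectors all have local moves.

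With transition matrix $\mathbf P$ and discount factor $\gamma\in(0,1)$, the cost-to-go function is the solution of

$$v=c+\gamma\mathbf Pv.\tag{3}$$

The horizon is $H=1/(1-\gamma)$, and $\bar v=v/H$ is the normalized cost-to-go. We seek a matrix $\mathbf W$, built from $Q$, $\Phi$ and the tests alone, such that $v\approx\mathbf Wx$ with $x$ sparse.

Throughout, $C$ denotes positive constants depending only on $D$ and the list of normals. For an accuracy $\varepsilon\in(0,1/2]$, put

$$L=b+F+1/p+\log(Q/\varepsilon).$$

## Sparse approximation of cost functions

We use sinusoids on cells that become thin near the switching surfaces. Fix functions $\chi,\beta:\mathbb R\to[0,1]$ whose $m$th derivatives are bounded by $(Cm^2)^m$ for all $m\ge1$. The function $\chi$ equals $1$ on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. The function $\beta$ vanishes on $(-\infty,-1]$ and satisfies $\beta(t)^2+\beta(-t)^2=1$. The usual cutoffs built from $e^{-1/t}$ have these properties.

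**The dictionary.** Fix small constants $\kappa\ll\kappa'\ll1$, depending only on the normals. Divide each region into *cells* according to the values $\lfloor\log_{1+\kappa}|\ell_j(q)|\rfloor$ of its nonzero tests. There are at most $(C\log Q)^J$ cells.

In each cell choose a point $q^0$. Sort the tests by increasing $|\ell_j(q^0)|$ and greedily select $D$ of them with independent normals. Let $\rho_1\le\dots\le\rho_D$ be their absolute values at $q^0$, and let $w_1,\dots,w_D$ be the corresponding basis in (1). Define

$$q(n)=q^0+\sum_in_iw_i,\qquad r_i=2\lfloor\kappa'\rho_i\rfloor+1.\tag{4}$$

The columns of $\mathbf W$ are the functions $\cos(\xi\cdot n)$ and $\sin(\xi\cdot n)$, with $\xi_i\in(2\pi/r_i)\mathbb Z\cap[-\pi,\pi]$, restricted to one cell and one phase. There are at most $N(C\log Q)^J$ columns.

**The orthogonal basis.** In a threshold network, fix a buffer and let $\delta(n)$ be the distance from $n$ to its nearest threshold. Partition $\{0,\dots,Q\}$ into the maximal dyadic intervals $I$ satisfying $|I|=1$ or $|I|\le\min_I\delta$. Extend the partition to $\mathbb Z$ by singletons.

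At each half-integer cut $t$, let $\eta_t$ be half the length of the shorter adjacent interval. To the interval between consecutive cuts $t$ and $t+r$ attach the functions

$$g(n)\cos\frac{\pi(m+\frac12)(n-t)}{r}\quad(0\le m<r),\qquad g(n)=\beta\Big(\frac{n-t}{\eta_t}\Big)\beta\Big(\frac{t+r-n}{\eta_{t+r}}\Big).\tag{5}$$

The local cosine theorem of Coifman, Meyer and Malvar [12], [13, Section 8.4] states that, when $\eta_t+\eta_{t+r}\le r$ for every interval, these functions multiplied by $\sqrt{2/r}$ form an orthonormal basis of $\ell^2(\mathbb Z)$. The points $0$ and $Q$ are singletons, so no window crosses the ends of $\{0,\dots,Q\}$. Tensor products of (5), taken phase by phase, thus give an $N\times N$ matrix $\mathbf W$ with orthogonal columns.

In both constructions, all entries of $\mathbf W$ lie in $[-1,1]$.

**Theorem 1.** *Let $\mathbf W$ be the dictionary or, for a threshold network, either of the two matrices above. For every regular network, every $\gamma\in(0,1)$ and every $\varepsilon\in(0,1/2]$, there is a vector $x$ with*

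$$\|v-\mathbf Wx\|_\infty\le\varepsilon\|v\|_\infty,\qquad\|x\|_0\le L^CQ^{(D-1)/2},\qquad\|x\|_1\le L^CQ^{(D-1)/4}\|v\|_\infty.$$

*The support of $x$ lies in a set of at most $L^CQ^{D/2}$ columns determined by $\mathbf W$ and $L$.*

Appendix 1 contains the proof. The last statement supplies a fixed linear space of dimension $L^CQ^{D/2}$. None of the bounds involves $\gamma$ or a mixing time.ᵇ

## Structure of the graph

Two mechanisms combine in Theorem 1. Random arrivals smooth the cost-to-go, leaving about $\sqrt Q$ frequencies per coordinate. Regularity then confines the remaining frequencies to a neighborhood of an algebraic hypersurface, which removes one dimension. This hypersurface depends on the transition probabilities, so the support must be selected for each network.

In this section, scale the cost so that $\|v\|_\infty\le1$, extend $v$ by zero outside the cube, and let $k\ge L$ be an integer. Write $\Delta_w$ for the forward difference in direction $w$.

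**Lemma 1.** *Let $(q,\varphi)$ be a state, let $w\in\mathcal W$, and put $\rho=\min\{|\ell_j(q)|:a_j\cdot w\ne0\}$. If $\rho\ge Ck^2$, then*

$$|\Delta_w^mv(q,\varphi)|\le(Ck^3/\rho)^{m/2},\qquad0\le m\le k.$$

Only switching surfaces transverse to $w$ matter. In particular, the lemma gives smoothness *along* a switching surface at states lying on it.

**Definition 2.** An *adapted window* consists of coordinates $q(n)=q^0+\sum_in_iw_i$ in one of the bases (1), integers $r_i\ge1$, a box $B=\prod_iI_i\subset\mathbb Z^D$ with $|I_i|\le Cr_i$, and a function $g(n)=\prod_ig_i(n_i)$ vanishing outside $B$. We require that $|g_i|\le1$, that $q(B)$ lies in the cube, and that

$$\|\Delta^mg_i\|_\infty\le(Cm^2/r_i)^m\qquad(m\ge1),\tag{6}$$

$$r_i\le C\big(1+|\ell_j(q(n))|\big)\qquad\text{whenever }n\in B\text{ and }a_j\cdot w_i\ne0.\tag{7}$$

Condition (7) implies $r_i\le CQ$. For a fixed phase, put $f(n)=v(q(n),\varphi)$ and

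$$\hat f(\xi)=\frac1{r_1\cdots r_D}\sum_nf(n)g(n)e^{-\mathrm i\xi\cdot n}.$$

A *grid* is a product set in $[-\pi,\pi]^D$ whose $i$th factor has spacing at least $1/r_i$ on the circle. A frequency is *low* if $|\xi_i|\le C_1\sqrt{k^3/r_i}$ for all $i$, where $C_1$ is a sufficiently large constant.

**Lemma 2.** *For every adapted window and grid, there is a set $\mathcal E$ of at most $k^CQ^{(D-1)/2}$ low grid frequencies such that $|\hat f(\xi)|\le C2^{-k}$ at all other grid frequencies.*

## Performance bounds

### Minimum number of coefficients

Let $\|\cdot\|_\pi$ be the root mean square norm weighted by the steady-state distribution. Call an orthogonal basis *wavelet-like* if, for every $1\le r\le Q$, all but $(Q/r)^D(\log Q)^{O(1)}$ of its elements vanish outside some slab $\{q_i\in I\}$, where $I$ is an interval of length $r$. Standard compactly supported wavelet bases, isotropic or tensor-product, have this property when used on each of polylogarithmically many phases.

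**Theorem 2.** *Fix $D\ge2$. There is $\varepsilon_0>0$ and, for every large $Q$, a family of regular threshold networks with a common transition graph, Bernoulli$(1/2)$ arrivals, $b=1$, $F=O(\log^2Q)$, $|c|\le1$ and $H=\Theta(Q\log Q)$, for which the following hold. Call $\tilde v$ accurate for a network if $\|\tilde v-\bar v\|_\pi\le\varepsilon_0$.*

*(a) A linear space containing an accurate function for every member has dimension at least $Q^{D/2}/(\log Q)^C$.*

*(b) For any dictionary of $Q^{O(1)}$ columns with unweighted root mean square at most $1$, some member requires $\|x\|_1\ge Q^{(D-1)/4-o(1)}$ in every accurate expansion.*

*(c) For any orthogonal basis, some member requires $Q^{(D-1)/2-o(1)}$ terms in every accurate expansion with $\|\tilde v\|_\infty\le2$.*

*(d) For a wavelet-like basis, the bound in (c) improves to $Q^{D/2-o(1)}$.*

Appendix 2 contains the proof. An approximation with uniform error $\varepsilon_0$ is automatically accurate and bounded by $2$. Hence all three powers of $Q$ in Theorem 1 are optimal, the one for $\|x\|_0$ among orthogonal bases.

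### Number of observations

The $\ell_1$ bound permits learning without a restricted isometry condition. We use the exponentiated gradient method [14], an online form of $\ell_1$-constrained regression.

**Theorem 3.** *Consider a regular network with $|c|\le1$. There is an online algorithm, given only $\mathbf W$, $L$, $\gamma$ and $\varepsilon$, that observes one state-cost trajectory of length*

$$K\tau\le L^CH\,Q^{(D-1)/2}\varepsilon^{-4}.$$

*At the first state $s_i$ of each of $K$ consecutive blocks of length $\tau$, it predicts a value $\hat y_i$. From every initial state,*

$$\frac1K\sum_{i=1}^KE\big(\hat y_i-\bar v(s_i)\big)^2\le3\varepsilon^2.$$

This is a guarantee for a method that never estimates transition probabilities. We do not claim that it is optimal, since a learner that estimates the laws $R$ directly may need fewer observations.

### Number of operations

We count exact arithmetic operations, comparisons and evaluations of elementary functions. Let $\omega>2$ be such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations.

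**Theorem 4.** *Given $\gamma$ and the laws and costs of a regular threshold network with $D\ge2$, one can deterministically compute a dictionary expansion with $\|v-\mathbf Wx\|_\infty\le\varepsilon\|v\|_\infty$ in*

$$(L+\log H)^C\,Q^{\omega(D-1)/2}$$

*operations.*

For $D=2$, ordinary elimination gives the exponent $3/2$. With $\omega=2.38$ [15], the exponent is below $D$ for $2\le D\le6$. Appendix 3 proves Theorems 3 and 4.

## Conclusions

For regular networks with $D\ge2$ large buffers and polylogarithmically many phases, the worst-case exponents are $(D-1)/2$ for sparse approximation and $D/2$ for linear approximation. This confirms the premise of [1] in quantitative form, with local cosines in place of wavelets.

The results are asymptotic in $Q$, and the powers of $L$ have not been optimized. Only the buffers are compressed, since the bounds are polynomial in the number of phases. We leave open whether the lower bounds persist with a bounded number of phases, and what the exponents are for optimal cost-to-go functions, whose policies need not be regular.

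## Endnotes

ᵃ Poisson arrivals of fixed positive intensities can be truncated. Changing each row of $\mathbf P$ by at most $\eta$ in $\ell_1$ changes $v$ by at most $\eta H\|v\|_\infty$. Thus Theorem 1 applies with $b=O(\log(H/\varepsilon))$, and its bounds then carry powers of $\log H$.

ᵇ Theorem 1 also holds for the relative value function of a unichain network. Subtract the average cost from $c$, let $\gamma\to1$, and take a convergent subsequence of the coefficient vectors.

## Appendix 1

### Proof of Lemma 1

Let $A\ge1$ bound every $\|a_j\|_1$ and every $\|w\|_\infty$, $w\in\mathcal W$. Put

$$n_0=\lfloor\rho/(4A^2)\rfloor,\qquad T=\lfloor\rho/(4Ab)\rfloor.$$

Start copies of the network at $(q+nw,\varphi)$ for $|n|\le n_0$. For $T$ slots, every test with $a_j\cdot w\ne0$ stays within $\rho/2$ of its value at $q$. It therefore keeps its sign, and no coordinate in which $w$ is nonzero is clipped. The other tests, and the clipping of the other coordinates, are unaffected by translation along $w$.

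All copies can thus use the same increments and phases up to time $T$. They remain translates of each other and occupy the same region at each time. Consequently,

$$v(q+nw,\varphi)=G(n)+\gamma^TU(n),\qquad U(n)=E\,v(q_T+nw,\varphi_T),$$

where $G$, the expected discounted cost of the first $T$ slots, is a polynomial of degree at most $b$.

*The polynomial term.* We have $|G|\le2$ at the integers of $[-n_0,n_0]$. Let $G^*$ be the maximum of $|G|$ on the real interval. Markov's polynomial inequality gives $|G'|\le b^2G^*/n_0$. As in [16], it follows that $G^*\le2+b^2G^*/(2n_0)$. Since $n_0\ge k^2\ge b^2$, we obtain $G^*\le4$. Repeated use of Markov's inequality gives

$$|\Delta^mG(0)|\le4(b^2/n_0)^m.\tag{8}$$

*The remaining term.* Let $\nu$ be the minimum in (2), normalized to a probability law. Then

$$\tfrac p2\big(\nu(u,\varphi')+\nu(u-w,\varphi')\big)\le R(u,\varphi').$$

So a step can be generated as follows. With probability $p$, draw from $\nu$ and add $w$ times an independent fair bit. Otherwise draw from the residual law.

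Let $(y_t,\varphi_t)$ be the process with all these bits set to zero. Its increments are still bounded by $b$. By the argument above, the bits do not affect the regions visited up to time $T$. Hence $q_T=y_T+Yw$, where the number $M$ of bits is Binomial$(T,p)$, and $Y$ is Binomial$(M,1/2)$ conditionally on $(y_T,\varphi_T,M)$.

The first difference of the Binomial$(l,1/2)$ mass function has $\ell_1$ norm twice its maximum, which is at most $2/\sqrt{l+1}$. Split the $M$ bits into $m$ groups of at least $\lfloor M/m\rfloor$ bits, and apply one difference to each group. The $m$th difference of the law of $Y$ then has $\ell_1$ norm at most $\min\{2^m,(4m/M)^{m/2}\}$.

Chernoff's bound gives $\Pr(M<pT/2)\le e^{-pT/8}$, and $e^{-y}\le(m/y)^{m/2}$ for $y>0$. Thus, for $m\ge1$,

$$|\Delta^mU(0)|\le\Big(\frac{8m}{pT}\Big)^{m/2}+2^me^{-pT/8}\le2\Big(\frac{32m}{pT}\Big)^{m/2}.\tag{9}$$

Since $m$, $b$ and $1/p$ are at most $k$, (8) and (9) prove the lemma for $m\ge1$. The case $m=0$ is the normalization. ∎

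### Proof of Lemma 2

**High frequencies.** Suppose $|\xi_i|>C_1\sqrt{k^3/r_i}$. Since $|\xi_i|\le\pi$, the integer $r_i$ is at least a large multiple of $k^3$. By (7), Lemma 1 applies in direction $w_i$, with $\rho\ge r_i/C$, at every point within $k$ steps of $B$ in that direction. The discrete Leibniz rule and (6) give

$$\|\Delta_i^k(fg)\|_\infty\le\Big(\sqrt{Ck^3/r_i}+Ck^2/r_i\Big)^k\le(Ck^3/r_i)^{k/2}.$$

This function is supported on at most $Cr_1\cdots r_D$ points. Summation by parts yields

$$|e^{\mathrm i\xi_i}-1|^k\,|\hat f(\xi)|\le C(Ck^3/r_i)^{k/2}.$$

For large $C_1$, this gives $|\hat f(\xi)|\le C2^{-k}$.

The low grid frequencies take at most $C\sqrt{k^3r_i}$ values in coordinate $i$. Let $C_2$ be another large constant. If some $r_i<C_2k^3$, take $\mathcal E$ to be all low grid frequencies. Their number is at most $k^CQ^{(D-1)/2}$. From now on assume $r_i\ge C_2k^3$ for every $i$.

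**A scalar recurrence.** Every test varies along some $w_i$. By (7), the enlargement of $B$ by $C_3k^3$ steps in each direction lies in one region, and no move from it is clipped. Here $C_3$ can be made as large as needed by increasing $C_2$.

Let $Z_i$ be the shift $n\mapsto n+e_i$ acting on functions. On the enlarged box, (3) reads

$$(I-\gamma\mathbf R(Z))\,\mathbf f=\mathbf c.$$

The vector $\mathbf f$ collects all phases, $\mathbf c$ is a vector of polynomials of degree at most $b$, and $\mathbf R$ is an $F\times F$ matrix of Laurent polynomials with exponents bounded by $Cb$.

The determinant of $I-\gamma\mathbf R(z)$ is not identically zero, because $\mathbf R(1,\dots,1)$ is stochastic and $\gamma<1$. Apply the adjugate matrix, then $(Z_1-I)^{b+1}$ to annihilate the polynomial right side, and then a monomial to clear negative exponents. We obtain a nonzero polynomial $\Lambda$, of degree at most $d=Ck^2$ in each variable, such that

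$$\Lambda(Z)f(n)=0\qquad\text{for all $n$ within $\ell_\infty$ distance $kd$ of $B$}.\tag{10}$$

**Inverting the recurrence.** Put $\nabla_i=Z_i^{-1}-I$. By (6), with $\lambda=C(kd)^2$,

$$\|\nabla^\alpha g\|_\infty\le\prod_i(\lambda/r_i)^{\alpha_i}\qquad\text{if all }\alpha_i\le kd.\tag{11}$$

Set $M_i=r_i/(4D\lambda)$ and $z_i=e^{\mathrm i\xi_i}$. Call $\xi$ *good* if

$$|\partial_i\partial^\alpha\Lambda(z)|\le M_i\,|\partial^\alpha\Lambda(z)|\qquad\text{for all $i$ and all }\alpha\in\{0,\dots,d\}^D.\tag{12}$$

At a good frequency, induction gives $|\partial^\alpha\Lambda(z)|\le M^\alpha|\Lambda(z)|$. In particular $\Lambda(z)\ne0$, since otherwise all derivatives of $\Lambda$ would vanish at $z$. Taylor's formula gives

$$\Lambda(z_1Z_1^{-1},\dots,z_DZ_D^{-1})=\Lambda(z)(I+\mathbf E),\qquad\mathbf E=\sum_{\alpha\ne0}\frac{z^\alpha\,\partial^\alpha\Lambda(z)}{\alpha!\,\Lambda(z)}\nabla^\alpha.$$

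The operator $\mathbf E^k$ has degree at most $kd$ in each $\nabla_i$. Expanding it and using (11),

$$\|\mathbf E^kg\|_\infty\le\Big(\sum_{\alpha\ne0}\frac{(4D)^{-|\alpha|}}{\alpha!}\Big)^k=(e^{1/4}-1)^k\le2^{-k}.$$

Multiply (10) by $e^{-\mathrm i\xi\cdot n}\sum_{m<k}((-\mathbf E)^mg)(n)$, which is supported where (10) holds. Sum over $n$ and move the shifts onto this factor. After division by $\Lambda(z)$, the result is

$$\sum_nf(n)e^{-\mathrm i\xi\cdot n}\big(g-(-\mathbf E)^kg\big)(n)=0.$$

The support of $\mathbf E^kg$ has at most $Cr_1\cdots r_D$ points. Hence $|\hat f(\xi)|\le C2^{-k}$ at every good frequency.

**Counting the exceptions.** Let $\mathcal E$ consist of the low grid frequencies that are not good. Fix $i$, $\alpha$, and all coordinates of $z$ other than $z_i$. Then $\partial^\alpha\Lambda$ is a polynomial $G(z_i)$ of degree at most $d$.

If $G$ is identically zero, the corresponding inequality in (12) holds. Otherwise $G'/G=\sum_l(z_i-t_l)^{-1}$, where the $t_l$ are the roots. The inequality can then fail only within distance $d/M_i$ of a root. Each root accounts for at most $1+Cdr_i/M_i\le Cd\lambda$ grid values of $\xi_i$.

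Summing over $i$, $\alpha$, the roots and the low values of the other coordinates gives

$$|\mathcal E|\le D(d+1)^D\cdot d\cdot Cd\lambda\cdot(Ck^3Q)^{(D-1)/2}\le k^CQ^{(D-1)/2}.\qquad∎$$

### Proof of Theorem 1

We may assume $\|v\|_\infty=1$.

**The dictionary.** Fix a cell. If $|\ell_j(q^0)|<\rho_i$, the greedy selection places $a_j$ in the span of the first $i-1$ selected normals. By (1),

$$a_j\cdot w_i\ne0\quad\Longrightarrow\quad\rho_i\le|\ell_j(q^0)|.$$

Let $B=\{n:|n_i|\le\lfloor\kappa'\rho_i\rfloor\}$. For small $\kappa'$, every test satisfies

$$|\ell_j(q(n))-\ell_j(q^0)|\le\tfrac12|\ell_j(q^0)|\qquad(n\in B).$$

Thus $q(B)$ lies in the cube and (7) holds. The function $g(n)=\prod_i\chi(n_i/r_i)$ is therefore an adapted window.

At a point of the cell, the $i$th selected test differs from its value at $q^0$ by at most $\kappa\rho_i$. Solving the triangular system given by (1), and using $\rho_1\le\dots\le\rho_D$, we get $|n_i|\le C\kappa\rho_i$. This is at most $r_i/4$ when $\kappa$ is small relative to $\kappa'$. Hence $g=1$ on the cell.

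Discrete Fourier inversion on $B$ now gives

$$f(n)=\sum_\xi\hat f(\xi)e^{\mathrm i\xi\cdot n}\quad\text{on the cell},\qquad\sum_\xi|\hat f(\xi)|^2\le1.$$

Taking real parts yields an exact expansion of $v$ in the dictionary.

**The orthogonal basis.** Maximality of an interval $I$ gives $\delta(n)/4<|I|\le\max\{1,\delta(n)\}$ for $n\in I$. So adjacent lengths differ by a factor of at most $4$, and there are at most $C\log Q$ intervals per buffer.

For an interval of length $r$, the overlaps in (5) lie between $r/8$ and $r/2$, which gives (6). If $r>1$, then $\delta\ge r/2$ on the support of the window. This gives (7), which is trivial for $r=1$. The tensor-product windows are thus adapted.

The coefficient of a product of cosines is bounded by $\sum_\pm|\hat f(\pm\xi_1,\dots,\pm\xi_D)|$, and these signed frequencies form a grid. By Bessel's inequality on the support of the window, the coefficients belonging to one window and one phase have $\ell_2$ norm at most $C$.

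**Truncation.** In either construction, keep the columns having a frequency in the set $\mathcal E$ of their window. Each phase has at most $CQ^C$ columns, and each discarded coefficient is at most $C2^{-k}$. Taking $k=\lceil CL\rceil$ makes the uniform error at most $\varepsilon$.

There are at most $L^C$ pairs of a window and a phase. Lemma 2 gives the bound on $\|x\|_0$, and Cauchy–Schwarz gives the bound on $\|x\|_1$. All retained columns have low frequency, and at most $L^CQ^{D/2}$ columns do. ∎

## Appendix 2

### Proof of Theorem 2

We construct a protocol that reads nearly half of the binary digits of $D-1$ linear combinations of the buffer contents, using only empty and full indications. It then incurs a cost whose sign depends on those digits.

**The networks.** Put

$$T_0=Q\log Q,\qquad T_1=(101+5D)T_0,\qquad H=100T_1,\qquad l=\lceil\log_2\log Q\rceil.$$

Let $m$ be the largest multiple of $l$ with $h:=Q2^{-m}\ge\sqrt Q\log Q$. Then $h\le2\sqrt Q\log^2Q$ and $m\le\log Q$.

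A member of the family is specified by slopes $\alpha_1,\dots,\alpha_{D-1}\in[1/2,3/4]$ and tables $\zeta_1,\dots,\zeta_{m'}:\{0,1\}^l\to\{\pm1\}$, where $m'=(D-1)m/l$.

Every buffer receives independent Bernoulli$(1/2)$ arrivals. The protocol gives a buffer *drift* $\mu$ by attempting a departure, independently, with probability $1/2-\mu$. Unspecified drifts and costs are zero. The protocol cycles through six stages, and moves on at once when a stopping condition holds.

1. **Drain.** All drifts are $-1/2$ until all buffers are empty.
2. **Load.** Each buffer has drift $1/2$ until its own switch flips, which happens with probability $1/Q$ per slot. The stage ends when all switches have flipped.
3. **Hold.** This stage ends with probability $1/T_0$ per slot.
4. **Shear.** The drifts are $(\alpha_1/2,\dots,\alpha_{D-1}/2,-1/2)$ until buffer $D$ is empty.
5. **Read.** For $i=1,\dots,D-1$, perform $m$ rounds, starting with buffer $i$ as *source* and the buffer just emptied as *spare*. In a round the source has drift $-1/4$. The spare has drift $1/2$ until it is full and $-1/2$ afterwards. When the source is empty, the round outputs a bit recording whether the spare became full, and the two buffers exchange roles.
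6. **Pay.** After one idle slot, each slot costs $\prod_t\zeta_t(\text{$t$th block of $l$ output bits})$. This stage ends with probability $1/(100H)$ per slot.

During reading, the phase stores the round number, the current block and the running product. Hence $F=O(m2^l)=O(\log^2Q)$. Let each multiplication use the wrong sign with probability $1/Q$, so that all members have the same transition graph. The networks are regular with $b=1$ and $p=1/2$.

Let $\mathcal B$ be the set of hold states with $q\in[Q/8,Q/4]^D$.

**Steady-state probability of $\mathcal B$.** The start of a load stage is a regeneration point reached from every state. The drain, load and shear stages, and each round, have mean duration at most $CQ$. The mean cycle length is therefore at most $CT_0$.

Start a cycle and temporarily suppress exit from the hold stage. The buffers are then independent. A loading buffer reaches any given level $y\le Q$ within $3Q$ slots, before its switch flips, with probability at least $1/C$. In the next slot it has no arrival and flips with probability $1/(2Q)$.

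After the flip, the buffer has the law of a free symmetric walk folded at $-1/2$ and $Q+1/2$. In $n$ steps the free walk moves by Binomial$(2n,1/2)-n$. Fix $t\in[8Q,T_0]$. For $n\in[t/2,t]$, the probability of moving from $y$ to a given $q_i$ with $|q_i-y|\le\sqrt t$ is thus at least $1/(C\sqrt t)$.

Summing over these $y$, the buffer has flipped and equals $q_i$ at time $t$ with probability at least $1/(CQ)$. Restoring exit from the hold stage multiplies the joint probability by at least $(1-1/T_0)^{T_0}\ge1/4$. Summing over $t$ and dividing by the mean cycle length gives

$$\pi(s)\ge Q^{-D}/C\qquad(s\in\mathcal B).\tag{13}$$

**What the protocol reads.** For a state of $\mathcal B$, put $z_i=q_i+\alpha_iq_D$ for $i<D$. A *tube* is a set of states of $\mathcal B$ with given values of all $\lfloor z_i/h\rfloor$.

Let $\mathcal T(y)=\min\{2y,2Q-2y\}$ be the tent map. The bits $\mathbf 1\{\mathcal T^j(y)>Q/2\}$, $0\le j<m$, label the $2^m$ open intervals between multiples of $h$ bijectively. Each tube therefore has its own word of $(D-1)m$ bits. Let $\Psi(s)$ be the product of the table values on the word of the tube containing $s$.

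Start from a state $s\in\mathcal B$ for which every $z_i$ is at distance at least $h/(40D)$ from $h\mathbb Z$. For large $Q$, at least nine tenths of $\mathcal B$ have this property.

For each buffer, the accumulated difference between unclipped increments and drifts is a martingale with variance at most $1/2$ per step. Put $\Omega=20\sqrt{DT_1}$, so that $\Omega=o(h)$. By Doob's and Markov's inequalities, the following events hold together with probability at least $0.98$:

- all these martingales oscillate by at most $\Omega$ up to time $T_1$;
- the hold stage lasts at most $100T_0$ slots;
- no multiplication uses the wrong sign.

Assume these events. During any period of constant drift before $T_1$, a buffer $y_t$ stays within $\Omega$ of the clipped linear path $y'_t$ with the same starting point. Indeed, if $y_{t+1}>y'_{t+1}$, then $y$ was not clipped at $0$ and $y'$ was not clipped at $Q$. So $y-y'$ grew by at most the martingale increment. Sum from the last time that $y\le y'$, and argue symmetrically for the other sign. Also, a buffer drifting towards a boundary is not clipped at that boundary before reaching it. It therefore hits the boundary by the time the unclipped linear path has passed it by $\Omega$.

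It follows that the shear stage lasts $2q_D+O(\Omega)$ slots, and that buffer $i$ contains $z_i+O(\Omega)$ packets when its reading begins.

A round with source content $y$ lasts $4y$ slots, up to an error $4\Omega+1$. The spare becomes full after $2Q$ slots, up to an error $2\Omega+1$, if the round lasts that long. Hence, if $|y-Q/2|>2\Omega$, the round outputs $\mathbf 1\{y>Q/2\}$ and leaves the new source within $5\Omega$ of $\mathcal T(y)$.

The map $\mathcal T$ is $2$-Lipschitz, so the accumulated error after $j$ such rounds is at most $C2^j\Omega$. On the other hand,

$$|\mathcal T^j(z_i)-Q/2|\ge2^jh/(40D)\qquad(0\le j<m).$$

Since $\Omega=o(h)$, induction shows that all bits are read correctly. The shear stage takes at most $Q$ slots and each round at most $5Q$. Thus, with probability at least $0.98$, the pay stage begins by time $T_1$ with cost $\Psi(s)$.

The duration $t_{\rm pay}$ of that stage satisfies $E\gamma^{t_{\rm pay}}\le1/100$, and $\gamma^{T_1}\ge0.99$. Therefore

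$$\Psi(s)\bar v(s)\ge0.98\cdot0.99\cdot(1-2/100)-0.02>0.9.$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathcal B}$ for the inner product and norm under the uniform distribution on $\mathcal B$. Averaging gives $\langle\Psi,\bar v\rangle\ge1/2$. By (13), for small enough $\varepsilon_0$ every accurate $\tilde v$ satisfies

$$\langle\Psi,\tilde v\rangle\ge1/4,\qquad\|\tilde v\|_{\mathcal B}\le2.\tag{14}$$

From now on, choose all slopes and table entries independently and uniformly.

**Part (a).** Given the slopes, $E\,\Psi(s)\Psi(s')$ is $1$ if the two states lie in the same tube and $0$ otherwise. Let $\Gamma(s,s')$ be its average over the slopes, and put $t=|q_D-q'_D|$. Then

$$0\le\Gamma(s,s')\le\Big(\frac{Ch}{h+t}\Big)^{D-1},$$

and $\Gamma$ vanishes unless $|q_i-q'_i|\le h+t$ for every $i<D$. Its Hilbert–Schmidt norm on $L^2(\mathcal B)$ therefore satisfies

$$\|\Gamma\|_{\rm HS}^2\le\frac C{Q^D}\sum_{t=0}^Q\frac{h^{2(D-1)}}{(h+t)^{D-1}}\le C(h/Q)^D\log Q.$$

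If $\Pi$ is an orthogonal projection of rank at most $d$ in $L^2(\mathcal B)$, then

$$E\|\Pi\Psi\|_{\mathcal B}^2=\operatorname{tr}(\Pi\Gamma)\le\big(Cd\,(h/Q)^D\log Q\big)^{1/2}.\tag{15}$$

Apply this to the restriction of the given space to $\mathcal B$. By (14), $\|\Pi\Psi\|_{\mathcal B}\ge1/8$ for every member, which proves (a).

**Parts (b) and (c).** Let $\psi$ be a column with root mean square at most $1$, so that $\|\psi\|_{\mathcal B}^2\le CF$. Fix the slopes, and let $n_\psi$ be the largest number of points of its support in one tube. Cauchy–Schwarz within each tube gives

$$E\langle\Psi,\psi\rangle^2\le CFn_\psi Q^{-D}.$$

The variable $\langle\Psi,\psi\rangle$ is a polynomial of degree $m'=O(\log Q/\log\log Q)$ in independent signs. Bonami's inequality [17, Theorem 9.21] states that such a polynomial $X$ satisfies $\|X\|_t\le(t-1)^{m'/2}\|X\|_2$ for $t\ge2$. For fixed $t$, this factor is $Q^{o(1)}$.

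Fix $\delta>0$ and take $t$ to be a sufficiently large constant. By Markov's inequality and a union bound, with probability $1-o(1)$ all $Q^{O(1)}$ columns satisfy

$$|\langle\Psi,\psi\rangle|\le Q^\delta\big(n_\psi Q^{-D}\big)^{1/2}.\tag{16}$$

Every tube has at most $CQh^{D-1}$ points, so the right side is at most $Q^{-(D-1)/4+\delta+o(1)}$. Together with (14), this proves (b), since $\delta$ is arbitrary.

For (c), normalize the basis to root mean square $1$. Then $\|x\|_2\le\|\tilde v\|_\infty\le2$, and hence $\|x\|_0\ge\|x\|_1^2/4$.

**Part (d).** Take $r=Q^{1/2+\delta}$ with $\delta<1/2$. Call a basis element narrow if it vanishes outside a slab of width $r$, and wide otherwise.

There are at most $Q^{D/2-D\delta+o(1)}$ wide elements. By (15), with probability $1-o(1)$ the projection of $\Psi$ on the span of their restrictions has norm at most $Q^{-\delta/4}$. By orthogonality, the wide part of $\tilde v$ has root mean square at most $2$, so its norm on $\mathcal B$ is at most $C\sqrt F$. It therefore contributes $o(1)$ to the inner product in (14).

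All slopes are at least $1/2$. Hence a tube meets a coordinate slab of width $r$ in at most $Crh^{D-1}$ points. By (16), every narrow element has correlation at most $Q^{-D/4+3\delta/2+o(1)}$ with $\Psi$. Since $\|x\|_1\le2\sqrt{\|x\|_0}$, (14) forces $\|x\|_0\ge Q^{D/2-3\delta-o(1)}$. As $\delta$ is arbitrary, (d) follows. ∎

## Appendix 3

### Proof of Theorem 3

Theorem 1 gives $x$ with $\|\bar v-\mathbf Wx\|_\infty\le\varepsilon$ and $\|x\|_1\le A:=L^CQ^{(D-1)/4}$. Let $M$ be the number of columns, and set

$$K=\lceil36A^2\log(2M)/\varepsilon^4\rceil,\qquad\tau=\lceil H\log(4A/\varepsilon^2)\rceil.$$

Let $y_i$ be the discounted cost collected during block $i$, discounted from the start of the block and divided by $H$. Then $|y_i|\le1$. Its conditional mean at the start of the block is within $\gamma^\tau$ of $\bar v(s_i)$.

Run exponential weights on the $2M$ vertices $\pm Ae_j$ of the $\ell_1$ ball, and let $x_i$ be their weighted average before block $i$. The prediction $\hat y_i$ is $(\mathbf Wx_i)(s_i)$ clipped to $[-1,1]$. After the block, charge each vertex $x'$ the loss

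$$(\hat y_i-y_i)(\mathbf Wx')(s_i)\in[-2A,2A].$$

With $n$ experts, $K$ rounds and losses in an interval of length $a$, suitably tuned exponential weights has regret at most $a\sqrt{(K/2)\log n}$ on every sequence [18, Theorem 2.2]. Since $x$ is a convex combination of the vertices,

$$\sum_i(\hat y_i-y_i)(\mathbf Wx_i-\mathbf Wx)(s_i)\le3A\sqrt{K\log(2M)}.$$

Replacing $y_i$ by $\bar v(s_i)$ changes the expectation of the left side by at most $2AK\gamma^\tau$.

Put $e_i=\hat y_i-\bar v(s_i)$. Because $|\bar v|\le1$, clipping gives $e_i\,(\mathbf Wx_i-\bar v)(s_i)\ge e_i^2$. Also $|e_i\,(\bar v-\mathbf Wx)(s_i)|\le(e_i^2+\varepsilon^2)/2$. Therefore

$$\frac1K\sum_iEe_i^2\le\varepsilon^2+6A\sqrt{\frac{\log(2M)}K}+4A\gamma^\tau\le3\varepsilon^2.\qquad∎$$

### Proof of Theorem 4

Put $L'=L+\log H$, and apply the proof of Theorem 1 to the dictionary with accuracy $\varepsilon'=\varepsilon/(2H\sqrt N)$.

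The retained support can be found without knowing $v$. The cells, which are boxes, and the polynomials $\Lambda$ can be computed in $L'^C$ operations. Testing (12) at all low frequencies takes $L'^CQ^{D/2}$ operations. This yields a submatrix $\mathbf W_0$ with $S\le L'^CQ^{(D-1)/2}$ columns.

Let $x$ minimize the Bellman residual $\|c-(I-\gamma\mathbf P)\mathbf W_0x\|_2$. By Theorem 1, the minimum is at most $2\varepsilon'\sqrt N\|v\|_\infty$. Since $\|(I-\gamma\mathbf P)^{-1}\|_\infty=H$,

$$\|v-\mathbf W_0x\|_\infty\le\varepsilon\|v\|_\infty.$$

It remains to form and solve the normal equations. Split each column of $(I-\gamma\mathbf P)\mathbf W_0$ according to the phase, the region, the increment and the clipped coordinates. It becomes a sum of $L'^C$ complex exponentials restricted to boxes.

Every entry of the normal equations is therefore a sum of $L'^C$ products of one-dimensional sums $\sum_{n\in I}n^jz^n$, with $j\le b$. Each such sum takes $L'^C$ operations, by repeatedly doubling the interval and using the binomial formula.

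A consistent $S\times S$ linear system, singular or not, can be solved in $O(S^\omega)$ operations [19]. Since $D/2\le\omega(D-1)/2$ for $D\ge2$, the total is $L'^CQ^{\omega(D-1)/2}$. ∎
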